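\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\coverage}{\operatorname{Coverage}}
\newcommand{\gotop}{\xrightarrow{\,p\,}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Under-Coverage Bias\\ of Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Mei, Wang and Xiong proved that in a Gaussian linear model with $d/n\to\kappa$ small, the coverage of linear quantile regression at level $\alpha>1/2$ converges to $\alpha-(\alpha-1/2)\kappa+o(\kappa)$. Their proof combines a general limit theorem for M-estimators with a perturbation analysis of three nonlinear equations.

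We give a short, self-contained proof that uses neither. The coefficient $\alpha-1/2$ comes from an exact identity, obtained by one integration by parts. Convergence comes from two explicit bounds inserted into Gordon's inequality, whose proof we include. The argument also gives more. The noise only needs to have no atoms, the coverage converges for every $\kappa\in(0,1)$, and the remainder is $O(\kappa^{3/2}\sqrt{\log(1/\kappa)})$ as $\kappa\to0$, uniformly over noise distributions.
\end{abstract}

\section{Introduction}

The subject of this paper is the coverage of quantile regression \cite{KB}: the probability that a new label falls below the fitted $\alpha$-quantile. With a fixed number of features and many samples, this probability approaches $\alpha$. Bai, Mei, Wang and Xiong \cite{BMWX} showed that it falls short when the number of features $d$ is a small constant fraction of the sample size $n$, even if the model is correct. To first order, the shortfall is $(\alpha-1/2)\,d/n$.

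This formula does not involve the noise, but its known proof does. That proof expands the limiting intercept and estimation error in $\kappa=\lim d/n$. The coefficients depend on the noise density and its derivative, which cancel in the last line. We give a proof in which the density never appears. Our contributions are the following.

\begin{itemize}
\item \emph{We replace the perturbation analysis by an exact identity} (Section~\ref{sec:source}). It writes the limiting coverage as $\alpha-(\alpha-1/2)\kappa$ plus one small expectation.

\item We prove convergence of the estimator directly, treating slope and intercept together (Section~\ref{sec:overview}). The proof needs only the existence of a solution to the limiting equations, which follows by checking signs on the four sides of a rectangle.

\item We obtain the main theorem of \cite{BMWX} without smoothness assumptions and with an explicit remainder (Section~\ref{sec:main}).
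\end{itemize}

\subsection{Related work}

\paragraph{Coverage of quantile regression}
The closest work is \cite{BMWX}. The theorem, the three limiting equations, and the reduction of coverage to two scalars are due to its authors. Gibbs and Cand\`es \cite{GC} derive a formula for the coverage bias by a heuristic leave-one-out calculation. Gibbs, Cherian and Cand\`es \cite{GCC} relate leave-one-out coverage to the signs of the dual variables, and study those variables with Gordon's inequality in order to correct the bias. We share their dual viewpoint. We know of no earlier proof of the expansion other than that of \cite{BMWX}, and of no earlier remainder bound that is uniform in the noise.

\paragraph{High-dimensional M-estimation}
Without an intercept, the limiting equations go back to El Karoui et al.\ \cite{EK} and Donoho and Montanari \cite{DM}. Thrampoulidis, Abbasi and Hassibi \cite{TAH} proved the general limit theorem used in \cite{BMWX}. Bellec and Koriyama \cite{BK} settled existence and uniqueness for the intercept-free equations with Lipschitz losses, through an optimization problem in Hilbert space. Our function $M$ in Appendix~\ref{app:concentration} is their form of the potential of \cite{TAH}, with the inner variable frozen and an intercept added. As in those papers, we subtract the loss of the noise to avoid moment assumptions.

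\paragraph{Gaussian comparison}
We use Gordon's inequality \cite{Gordon} and prove it by the standard interpolation argument of Kahane \cite{Kahane}. Applying it to both a convex problem and its dual is the idea of Stojnic \cite{Stojnic} and of Thrampoulidis, Oymak and Hassibi \cite{TOH}, and it also underlies \cite{TAH}. Miolane and Montanari \cite{MM} analyze the comparison problem for the Lasso near a point built from the limiting equations, as we do here.

\section{Preliminaries}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^d\times\R$. Fix $\alpha\in(1/2,1)$ and put $I=[\alpha-1,\alpha]$. We write $\clip(t)$ for the point of $I$ nearest to $t$, and $\|\cdot\|$ for the Euclidean norm.

\paragraph{Coverage}
For a fitted function $\hat f$, let $\coverage(\hat f)=\P_{(x,y)}(y\le \hat f(x))$. The probability is over a fresh pair, so the coverage is a function of the training data.

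\paragraph{Quantile regression}
The pinball loss is $\ell(t)=\max_{u\in I}ut$. Linear quantile regression returns $\hat f(x)=\hat w^\top x+\hat b$, where
\begin{equation}\label{eq:erm}
(\hat w,\hat b)\in\operatorname*{argmin}_{w\in\R^d,\ c\in\R}\ \frac1n\sum_{i=1}^n\ell(y_i-w^\top x_i-c).
\end{equation}
This is a feasible linear program bounded below, so a minimizer exists. Our results hold for every choice of minimizer.

\section{Quantile regression under-covers for all continuous noise}
\label{sec:main}

The data follow the model of \cite{BMWX}:
\begin{equation}\label{eq:model}
y=w_\star^\top x+z,\qquad x\sim N(0,\mathrm{Id}_d),\qquad z\sim P_z\ \text{ independent of }x.
\end{equation}
The vector $w_\star$ is arbitrary, and $P_z$ does not change with $n$ or $d$.

\begin{assumption}[Continuous noise]\label{ass}
$P_z$ has no atoms; that is, its distribution function $\Phi_z$ is continuous.
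\end{assumption}

\begin{theorem}[Under-coverage]\label{thm:main}
Assume \eqref{eq:model} and Assumption~\ref{ass}, and let $\alpha\in(1/2,1)$ and $\kappa\in(0,1)$. There is a constant $C_{\alpha,\kappa}$, determined by $\alpha$, $\kappa$ and $P_z$, such that
\[
\coverage(\hat f)\gotop\alpha-C_{\alpha,\kappa}\qquad\text{as } n,d\to\infty,\ d/n\to\kappa .
\]
If $\kappa<4\alpha(1-\alpha)$, then
\begin{equation}\label{eq:bound}
\bigl|C_{\alpha,\kappa}-(\alpha-\tfrac12)\kappa\bigr|\le\kappa\sqrt{\frac{\kappa\log(2/\kappa)}{32\alpha(1-\alpha)-8\kappa}}.
\end{equation}
In particular, $C_{\alpha,\kappa}=(\alpha-\frac12)\kappa+o(\kappa)$ as $\kappa\to0$, and $C_{\alpha,\kappa}>0$ for all $\kappa\in(0,\kappa_0]$, where $\kappa_0>0$ depends only on $\alpha$.
\end{theorem}

Section~\ref{sec:overview} outlines the proof, and Appendix~\ref{app:proof} gives it in full.

\paragraph{Implications}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{BMWX}, which assumes a $C^\infty$ noise density that has bounded derivatives and is positive at its $\alpha$-quantile. It also makes $\kappa_0$ explicit. For $\alpha=0.9$ and $\kappa\le0.1$, the square root in \eqref{eq:bound} is below $0.38$, while $\alpha-\frac12=0.4$. So $\kappa_0=0.1$ works at this level for every continuous noise distribution.

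\paragraph{Comparison with the existing proof}
Both proofs rest ultimately on Gordon's inequality. They differ in the work done after it.

\begin{center}\small
\begin{tabular}{p{0.15\textwidth}p{0.45\textwidth}p{0.29\textwidth}}
\toprule
Task & Proof in \cite{BMWX} & This paper\\
\midrule
Solving the equations & Rescaling, $C^1$ extension to $\kappa=0$, nine Jacobian limits, implicit function theorem & Four sign checks\\[3pt]
Convergence & Hessian analysis of a four-variable saddle problem, \cite[Theorem 4.1]{TAH} for each fixed intercept, then an argument for the learned intercept & One use each of AM--GM and Cauchy--Schwarz to reach i.i.d.\ averages\\[3pt]
The factor $\alpha-\frac12$ & Expansion of the solution, Taylor expansion of $\Phi_z$, cancellation & One integration by parts\\
\bottomrule
\end{tabular}
\end{center}

The longer route also gives a first-order expansion of the limiting intercept, stated in \cite{BMWX} as a separate corollary. That expansion depends on the density, and we neither use nor reprove it.

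\section{The source of the factor $\alpha-1/2$}
\label{sec:source}

Let $G\sim N(0,1)$ and $Z\sim P_z$ be independent. For $\tau,\mu>0$ and $b\in\R$, define
\begin{equation}\label{eq:scalar}
T=\frac{Z+\tau G-b}{\tau\mu},\qquad \eta=\clip(T),\qquad A=\{\alpha-1<T<\alpha\}.
\end{equation}
The limiting equations are
\begin{equation}\label{eq:system}
\E[\eta]=0,\qquad \mu\,\E[G\eta]=\kappa,\qquad \mu^2\,\E[\eta^2]=\kappa .
\end{equation}
They are the equations of \cite{BMWX}, whose parameter $\lambda$ is our $\tau\mu$. We will show that the coverage converges to $\P(T\le0)$. This probability can be estimated without knowing $\tau$ or $b$. Let
\[
H(t)=\tfrac12\Bigl[\bigl(|t|-\tfrac12\bigr)^2-\bigl(\alpha-\tfrac12\bigr)^2\Bigr]\ind\{t\in I\}.
\]

\begin{proposition}[Coverage identity]\label{prop:identity}
Every solution of \eqref{eq:system} satisfies $\P(A)=\kappa$ and
\begin{equation}\label{eq:identity}
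\P(T\le0)=\alpha-(\alpha-\tfrac12)\kappa+\mu\,\E[G\,H(T)].
\end{equation}
If $\kappa<4\alpha(1-\alpha)$, the absolute value of the last term is at most the right side of \eqref{eq:bound}.
\end{proposition}

\paragraph{Intuition}
Think of $\eta$ as the dual variable of one training point, and of $A$ as the event that the fit passes through that point. Outside $A$ we have $\ind\{T\le0\}=\alpha-\eta$, and $\alpha-\eta$ has mean $\alpha$. All of the bias therefore comes from $A$, which has probability $\kappa$. The Gaussian part of $T$ has standard deviation $1/\mu$, of order $\kappa^{-1/2}$, so on $A$ the variable $T$ is nearly uniform on $I$. Under the uniform law, the discrepancy $\alpha-T-\ind\{T\le0\}$ has mean
\[
\alpha-(\alpha-\tfrac12)-(1-\alpha)=\alpha-\tfrac12 .
\]
The last term of \eqref{eq:identity} is the exact correction for non-uniformity. The proof is in Appendix~\ref{app:identity}.

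\section{Proof overview of Theorem~\ref{thm:main}}
\label{sec:overview}

\paragraph{Existence of a solution}
The first equation in \eqref{eq:system} determines $b$. The other two are solved by the two-dimensional intermediate value theorem (Lemma~\ref{lem:exist}). We need neither uniqueness nor regularity in $\kappa$.

\paragraph{Convergence of $\|\hat w-w_\star\|$ and $\hat b$}
The pinball loss makes \eqref{eq:erm} a min-max problem with a dual vector $u\in I^n$. After Gordon's comparison, the coordinates of $u$ interact only through a product $\|u\|\|h\|$, where $h\sim N(0,\mathrm{Id}_d)$. A solution of \eqref{eq:system} supplies separable bounds on both sides:
\[
\mu\sum_{i=1}^n u_i\eta_i-o_p(n)\ \le\ \|u\|\|h\|\ \le\ \frac\mu2\sum_{i=1}^n u_i^2+\frac{\|h\|^2}{2\mu},
\]
where the $\eta_i$ are independent copies of $\eta$. Each bound turns the comparison problem into an i.i.d.\ average. The two limits agree at $(\tau,b)$, and the lower bound on the risk is strictly larger elsewhere. Convexity then gives $(\|\hat w-w_\star\|,\hat b)\gotop(\tau,b)$ (Lemma~\ref{lem:conc}).

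\paragraph{Evaluating the coverage}
The coverage is a continuous function of these two scalars. Its limit is $\P(T\le0)$, to which Proposition~\ref{prop:identity} applies.

\section{Conclusion}

The bias $(\alpha-1/2)\kappa$ is the product of the probability $\kappa$ of one event and an average loss of about $\alpha-1/2$ on that event. Computing it this way removes the perturbation analysis, and with it the smoothness assumptions on the noise. Our proof still uses Gaussian features. It would be interesting to find an equally short argument for other designs.

\appendix

\section{Technical tools}

\subsection{Three textbook facts}

\paragraph{Gaussian integration by parts}
Let $T=G/\mu+W$, where $\mu>0$ and $W$ is independent of $G\sim N(0,1)$. Then $T$ has a density, and for every bounded Lipschitz function $f$,
\begin{equation}\label{eq:stein}
\E[f'(T)]=\mu\,\E[Gf(T)].
\end{equation}

\paragraph{The Poincar\'e--Miranda theorem \cite{Kulpa}}
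Let $f_1,f_2$ be continuous real functions on a closed rectangle. Suppose $f_1$ is negative on the left side and positive on the right side, and $f_2$ is negative on the bottom and positive on the top. Then $f_1$ and $f_2$ have a common zero.

\paragraph{The minimax theorem \cite{Sion}}
Let $B\subset\R^d$ and $U\subset\R^n$ be nonempty, compact and convex. If $f(v,u)$ is affine in each argument, then $\min_{B}\max_{U}f=\max_{U}\min_{B}f$.

\subsection{Gordon's inequality}

\begin{lemma}[\cite{Gordon,TOH}]\label{lem:gordon}
Let $X\in\R^{n\times d}$, $g\in\R^n$ and $h\in\R^d$ have independent $N(0,1)$ entries. Let $S$ be a compact metric space and $U\subset\R^n$ a compact set, both nonempty. Let $s\mapsto v_s\in\R^d$ and $\psi:S\times U\to\R$ be continuous. Then for every $r\in\R$,
\[
\P\Bigl(\min_{s\in S}\max_{u\in U}\{u^\top Xv_s+\psi(s,u)\}\le r\Bigr)
\le2\,\P\Bigl(\min_{s\in S}\max_{u\in U}\{\|v_s\|g^\top u+\|u\|h^\top v_s+\psi(s,u)\}\le r\Bigr).
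\]
\end{lemma}

\begin{proof}
Take a further independent $\gamma\sim N(0,1)$ and put
\[
Y^1_{su}=u^\top Xv_s+\gamma\|u\|\|v_s\|,\qquad Y^0_{su}=\|v_s\|g^\top u+\|u\|h^\top v_s .
\]
Let $V^j=\min_s\max_u\{Y^j_{su}+\psi(s,u)\}$. Restricting to $\gamma\le0$ shows that the left side of the claim is at most $2\P(V^1\le r)$. It remains to show that $\P(V^1>r)\ge\P(V^0>r)$ for all $r$. This stochastic ordering survives almost sure limits, so by passing to finer and finer nets we may assume that $S$ and $U$ are finite.

The difference of covariances is
\[
D_{su,s'u'}=\E[Y^1_{su}Y^1_{s'u'}]-\E[Y^0_{su}Y^0_{s'u'}]
=\bigl(\|u\|\|u'\|-u^\top u'\bigr)\bigl(\|v_s\|\|v_{s'}\|-v_s^\top v_{s'}\bigr).
\]
It is nonnegative, and zero when $s=s'$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,r]$ and to $0$ on $[r+\eps,\infty)$. Set
\[
F(y)=\prod_{s}\Bigl(1-\prod_u\chi\bigl(y_{su}+\psi(s,u)\bigr)\Bigr).
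\]
Each factor of the outer product is nonnegative and nondecreasing in its own variables, so $\partial_{su}\partial_{s'u'}F\ge0$ for $s\ne s'$. With $Y^\theta=\sqrt\theta\,Y^1+\sqrt{1-\theta}\,Y^0$ and $0<\theta<1$, Gaussian integration by parts gives
\[
\frac{\mathrm d}{\mathrm d\theta}\E F(Y^\theta)=\frac12\sum_{s,u,s',u'}D_{su,s'u'}\,\E\bigl[\partial_{su}\partial_{s'u'}F(Y^\theta)\bigr]\ge0 .
\]
Thus $\E F(Y^1)\ge\E F(Y^0)$. As $\eps\to0$ we have $F(Y^j)\to\ind\{V^j>r\}$, which finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Throughout, the hypotheses of Theorem~\ref{thm:main} hold. We need two lemmas in addition to Proposition~\ref{prop:identity}.

\begin{lemma}[Existence]\label{lem:exist}
The system \eqref{eq:system} has a solution with $\tau,\mu>0$ and $b\in\R$.
\end{lemma}

\begin{lemma}[Convergence]\label{lem:conc}
Let $(\tau,\mu,b)$ be such a solution. As $n,d\to\infty$ with $d/n\to\kappa$, we have $\|\hat w-w_\star\|\gotop\tau$ and $\hat b\gotop b$.
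\end{lemma}

For a fresh $x$, the variable $(w_\star-\hat w)^\top x$ is $N(0,\|\hat w-w_\star\|^2)$ given the training data. Since $\Phi_z$ is bounded and continuous, the lemmas give
\[
\coverage(\hat f)=\E_G\bigl[\Phi_z(\hat b-\|\hat w-w_\star\|G)\bigr]\gotop\E\bigl[\Phi_z(b-\tau G)\bigr]=\P(T\le0).
\]
Set $C_{\alpha,\kappa}=\alpha-\P(T\le0)$. Proposition~\ref{prop:identity} gives \eqref{eq:bound}. The square root in \eqref{eq:bound} depends only on $\alpha$ and $\kappa$ and tends to $0$ with $\kappa$, which gives the last sentence of the theorem. \qed

\medskip
We now prove Proposition~\ref{prop:identity} and the two lemmas, in that order.

\subsection{Proof of Proposition~\ref{prop:identity}}
\label{app:identity}

Taking $f=\clip$ in \eqref{eq:stein} gives $\P(A)=\mu\E[G\eta]=\kappa$.

The function $H$ vanishes at both ends of $I$, so it is Lipschitz on $\R$. Its derivative is $t-\frac12+\ind\{t\le0\}$ almost everywhere in $I$, and $0$ outside $I$. Checking the cases $T>\alpha$, $T<\alpha-1$ and $A$ shows that, almost surely,
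\[
\ind\{T\le0\}=\alpha-\eta-(\alpha-\tfrac12)\ind_A+H'(T).
\]
Taking expectations and using \eqref{eq:stein} with $f=H$ proves \eqref{eq:identity}.

On $I$, both squares in the definition of $H$ lie in $[0,\frac14]$. Hence $|H(T)|\le\frac18\ind_A$, and
\begin{equation}\label{eq:remainder}
\bigl|\mu\,\E[GH(T)]\bigr|\le\frac{\mu\kappa}{8}\,\E\bigl[|G|\bigm|A\bigr].
\end{equation}
For $s=\sqrt{2\log(2/\kappa)}$, Jensen's inequality gives
\[
\exp\bigl(s\,\E[|G|\mid A]\bigr)\le\kappa^{-1}\E e^{s|G|}\le(2/\kappa)e^{s^2/2}=e^{s^2},
\]
so $\E[|G|\mid A]\le s$. Next, $(\alpha-\eta)(\eta+1-\alpha)\le\frac14\ind_A$. Taking expectations and using $\E\eta=0$ gives $\E\eta^2\ge\alpha(1-\alpha)-\kappa/4$. Therefore
\[
\mu^2=\frac{\kappa}{\E\eta^2}\le\frac{\kappa}{\alpha(1-\alpha)-\kappa/4}
\]
when $\kappa<4\alpha(1-\alpha)$. Substituting both bounds into \eqref{eq:remainder} gives the right side of \eqref{eq:bound}. \qed

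\subsection{Proof of Lemma~\ref{lem:exist}}

We use the variables $a=1/\tau$ and $\beta=b/\tau$, and we allow $a=0$. For $a\ge0$ and $\mu>0$, let
\[
\eta=\clip\bigl((G+aZ-\beta)/\mu\bigr).
\]
The mean $\E\eta$ is continuous in $(a,\mu,\beta)$, and it decreases strictly from $\alpha$ to $\alpha-1$ as $\beta$ runs over $\R$. So it has a unique zero $\beta(a,\mu)$, which is continuous in $(a,\mu)$. With this choice of $\beta$, define the continuous functions
\[
p(a,\mu)=\mu\,\E[G\eta]=\P(G+aZ-\beta\in\mu I),\qquad q(a,\mu)=\mu^2\,\E[\eta^2].
\]
The second formula for $p$ is \eqref{eq:stein}. We must find $a>0$ and $\mu>0$ with $p=q=\kappa$.

We have $|\eta|\le\alpha$ and $|\mu\eta|\ge\min\{|G+aZ-\beta|,(1-\alpha)\mu\}$. For each fixed $\xi\in\R$, the variable $|G+\xi|$ is stochastically at least $|G|$. Conditioning on $Z$ therefore gives
\[
q_0(\mu):=\E\min\{G^2,(1-\alpha)^2\mu^2\}\ \le\ q(a,\mu)\ <\ \mu^2 .
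\]
The function $q_0$ is positive and increases to $1$. Put $\mu_0=\sqrt\kappa$, and choose $\mu_1>\mu_0$ with $q_0(\mu_1)>\kappa$. Since $\Phi_z$ is uniformly continuous, we can choose $a_1>0$ so that every interval of length $\mu_1/a_1$ has $P_z$-probability less than $q_0(\mu_0)$. On the sides of the rectangle $[0,a_1]\times[\mu_0,\mu_1]$, the signs are as follows.
\begin{itemize}
\item If $\mu=\mu_0$, then $q<\mu_0^2=\kappa$.
\item If $\mu=\mu_1$, then $q\ge q_0(\mu_1)>\kappa$.
\item If $a=0$, then $p-q=\operatorname{Cov}(\mu\eta,\,G-\mu\eta)>0$, because both arguments are continuous, nondecreasing, nonconstant functions of $G$.
\item If $a=a_1$, then conditioning on $G$ gives $p<q_0(\mu_0)\le q$.
\end{itemize}
By the Poincar\'e--Miranda theorem, $q-p$ and $q-\kappa$ have a common zero. At this zero $a>0$, by the third item. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}
\label{app:concentration}

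Let $X$ have rows $x_i^\top$, and write $v=w_\star-w$. Up to an additive constant, the objective in \eqref{eq:erm} is the convex function
\[
L_n(v,c)=\frac1n\max_{u\in I^n}\bigl\{u^\top Xv+\psi(c,u)\bigr\},\qquad
\psi(c,u)=\sum_{i=1}^n\bigl[u_i(z_i-c)-\ell(z_i)\bigr].
\]
Let $g\in\R^n$ and $h\in\R^d$ be standard Gaussian, independent of each other and of the data. Put
\[
Q_n(v,c,u)=\frac1n\bigl\{\|v\|g^\top u+\|u\|h^\top v+\psi(c,u)\bigr\},
\]
and note that $\|h\|^2/n\gotop\kappa$. Each use of Lemma~\ref{lem:gordon} below is conditional on $z_1,\dots,z_n$, after which we average over them.

For $t\ge0$ and $c\in\R$, define the following functions of $(G,Z)$:
\[
k(t,c,u)=u(Z+tG-c)-\frac t2\Bigl(\mu u^2+\frac\kappa\mu\Bigr)-\ell(Z),\qquad m(t,c)=\max_{u\in I}k(t,c,u).
\]
Let $M(t,c)=\E\,m(t,c)$, and let $M_n(t,c)$ be the average of $m(t,c)$ over the pairs $(G,Z)=(g_i,z_i)$. We have $m(0,0)=0$, and $m$ is Lipschitz in each argument with the integrable constant $|G|+\mu+1/\mu$. So $M$ is finite and continuous. The law of large numbers, applied to this constant and on a finite net, gives $M_n\gotop M$ uniformly on compact sets.

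\paragraph{Step 1. $M$ has its unique minimum at $(\tau,b)$.}
Let $T,\eta,A$ be as in \eqref{eq:scalar}. Up to terms free of $u$, we have $k(\tau,b,u)=\tau\mu(uT-u^2/2)$, which is maximized over $I$ at $u=\eta$. By \eqref{eq:system}, the difference
\[
k(t,c,\eta)-k(\tau,b,\eta)=(b-c)\eta+(t-\tau)\Bigl(G\eta-\frac{\mu\eta^2}2-\frac\kappa{2\mu}\Bigr)
\]
has mean zero. Hence
\[
M(t,c)\ge\E\,k(t,c,\eta)=M(\tau,b)=:M_\star .
\]
If equality holds, then $\eta$ almost surely maximizes $k(t,c,\cdot)$ over $I$. On $A$, the point $\eta=T$ is interior to $I$, so almost surely on $A$,
\[
0=\partial_uk(t,c,\eta)=Z-c+t(G-\mu T)=Z-c-\frac t\tau(Z-b).
\]
Since $\P(A)=\kappa>0$ and $Z$ has no atoms, this forces $t=\tau$, and then $c=b$.

Now fix $\eps\in(0,\tau)$. Let
\[
\Delta(v,c)=\bigl|\|v\|-\tau\bigr|+|c-b|,\qquad S=\{(v,c):\eps\le\Delta(v,c)\le\tau\}.
\]
The pairs $(\|v\|,c)$ with $(v,c)\in S$ form a compact set that does not depend on $d$ and omits $(\tau,b)$. So there is $\delta>0$ such that $M\ge M_\star+2\delta$ on this set. Put $r=M_\star+\delta$.

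\paragraph{Step 2. The objective exceeds $r$ on $S$.}
Write $t=\|v\|$. By AM--GM,
\[
\|u\|h^\top v\ge-t\|u\|\|h\|\ge-\frac t2\Bigl(\mu\|u\|^2+\frac{\|h\|^2}\mu\Bigr).
\]
Insert this into $Q_n$ and maximize over each $u_i$ separately. Uniformly on $S$, we get
\[
\max_{u\in I^n}Q_n(v,c,u)\ge M_n(t,c)-\frac t{2\mu}\Bigl(\frac{\|h\|^2}n-\kappa\Bigr)\ge M_\star+2\delta-o_p(1).
\]
Lemma~\ref{lem:gordon} now gives $\P(\min_SL_n\le r)\to0$.

\paragraph{Step 3. The objective is below $r$ at some $(v,b)$ with $\|v\|\le\tau$.}
In $\min_{\|v\|\le\tau}L_n(v,b)$, exchange the minimum and the maximum by the minimax theorem. Then change all signs and apply Lemma~\ref{lem:gordon} to $(-X^\top,-h,-g,-\psi)$, with $u$ as the minimizing variable. This gives
\begin{equation}\label{eq:dual}
\P\Bigl(\min_{\|v\|\le\tau}L_n(v,b)\ge r\Bigr)\le2\,\P\Bigl(\max_{u\in I^n}\min_{\|v\|\le\tau}Q_n(v,b,u)\ge r\Bigr).
\end{equation}
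Let $\rho=Z+\tau G-b-\tau\mu\eta=\tau\mu(T-\eta)$. If $\rho>0$ then $\eta=\alpha$, and if $\rho<0$ then $\eta=\alpha-1$. So $u\rho\le\eta\rho$ for all $u\in I$.

Let $\eta_i,\rho_i$ be the values of $\eta,\rho$ at $(g_i,z_i)$, and let $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$. By \eqref{eq:system}, $\mu^2\|\boldsymbol\eta\|^2/n\gotop\kappa$, so $\|h\|=\mu\|\boldsymbol\eta\|+o_p(\sqrt n)$. Since $\|u\|\le\sqrt n$ on $I^n$, Cauchy--Schwarz gives
\[
\|u\|\|h\|\ge\mu\,u^\top\boldsymbol\eta-o_p(n)\qquad\text{uniformly in }u\in I^n.
\]
Choosing $v=-\tau h/\|h\|$, we obtain, again uniformly in $u$,
\[
\min_{\|v\|\le\tau}Q_n(v,b,u)\le\frac1n\sum_{i=1}^n\bigl[u_i\rho_i-\ell(z_i)\bigr]+o_p(1)
\le\frac1n\sum_{i=1}^n\bigl[\eta_i\rho_i-\ell(z_i)\bigr]+o_p(1).
\]
The last summands are independent copies of
\[
\eta\rho-\ell(Z)=m(\tau,b)+\frac\tau2\Bigl(\frac\kappa\mu-\mu\eta^2\Bigr),
\]
which is integrable and has mean $M_\star<r$ by \eqref{eq:system}. By the law of large numbers, the right side of \eqref{eq:dual} tends to $0$.

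\paragraph{Step 4. Conclusion by convexity.}
By Steps 2 and 3, with probability tending to one, the convex set $\{L_n\le r\}$ is disjoint from $S$ and contains a point with $\Delta\le\tau$. Its image under the continuous map $\Delta$ is then an interval that meets $[0,\tau]$ and avoids $[\eps,\tau]$. This interval must lie in $[0,\eps)$. Every minimizer of $L_n$ belongs to $\{L_n\le r\}$, so on this event
\[
\bigl|\|\hat w-w_\star\|-\tau\bigr|+|\hat b-b|<\eps .
\]
Since $\eps\in(0,\tau)$ was arbitrary, the lemma follows. \qed

\end{document}
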